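# The Convergence of Stochastic Gradient Descent Against a Clairvoyant Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

Alistarh, De Sa and Konstantinov showed that stochastic gradient descent (SGD) converges in asynchronous shared memory against a scheduler that sees every coin flipped so far. We show that their guarantee cannot be extended to a scheduler that also sees future samples, as it does when threads draw their samples in advance. The guarantee fails even for two threads under a global lock, with a scheduler that only decides who goes first in each round.

We consider 1-strongly convex objectives with bounded gradient noise and $\kappa$-smooth, possibly non-convex sample losses. Learning rates are fixed in advance and are at most $1/\kappa$. For large $\kappa$, small $\epsilon$ and unrestricted dimension, two threads under a lock with a constant learning rate need $\epsilon^{-\Theta(\kappa)}$ iterations in the worst case to reach squared distance $\epsilon$. With fresh samples, $\tilde O(\kappa+1/\epsilon)$ suffice. If the rates may vary, staying above $T^{-10}$ in a run of length $T$, a small constant accuracy takes $e^{\Theta(\sqrt\kappa)}$ iterations. The hard instances have dimension nearly linear in $T$. Our upper bounds show that these slowdowns require both high dimension and non-convex sample losses.

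## 1 Introduction

**Background.** SGD minimizes an expected loss $f(x)=\mathbb E\,\ell(x,\xi)$ over $x\in\mathbb R^d$ by repeatedly stepping against the gradient of the loss at a random sample $\xi$. Its standard analysis uses the independence of the sample from the point at which the gradient is evaluated.

**Parallel SGD.** When $n$ threads update a shared model [19, 7], a scheduler determines that point. Alistarh, De Sa and Konstantinov [1] analyzed lock-free SGD against the *strong* adversary, which sees the threads' local coins. They bounded the cost of asynchrony by a term proportional to $\sqrt{\tau_{\max}nd}$, where $\tau_{\max}$ is the maximum interval contention.

In their algorithm, a thread draws its sample after reading the model. An implementation may instead draw its indices at start-up, or make one pass over its own share of an i.i.d. dataset. Sequentially, this makes no difference. Concurrently, it makes the strong adversary *clairvoyant*: it knows the whole sample stream of every thread.

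Such an adversary may look harmless if updates are locked and the threads advance at the same pace. No gradient is stale, no sample is withheld, and each sample is used within one step of its usual position. We ask whether the guarantee of [1] survives.

**Contribution.** It does not, and we determine what replaces it. The results below use the assumptions of Section 3, with predetermined learning rates at most $1/\kappa$. The lower bounds require $\kappa$ and $1/\epsilon$ to exceed absolute constants.

- With a constant learning rate and two threads under a lock, the worst-case number of iterations over all dimensions is $\epsilon^{-\Theta(\kappa)}$. The scheduler in the lower bound only swaps adjacent samples, and it keeps *every* iterate out of the success region (Corollary 5.5, Theorem 6.2).
- Varying the learning rate does not restore a polynomial bound. For rates in $[T^{-10},1/\kappa]$ and fixed small $\epsilon$, the same two threads need $e^{\Omega(\sqrt\kappa)}$ iterations. Epochs of geometrically growing length attain $e^{O(\sqrt\kappa)}$ (Corollary 5.5, Theorem 7.1).
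- For fixed $\kappa$ and $d\le\epsilon^{-c\kappa}$, where $c>0$ is an absolute constant, the last iterate of constant-rate SGD with $n\ge2$ threads under a lock needs $\tilde\Theta(n/\epsilon+d)$ iterations (Corollary 6.4).

**Techniques and Related Work.** Swapping two samples changes the model only slightly, but it gives the scheduler one bit of choice per round. A window of $O(N)$ rounds therefore offers exponentially many slightly different models. We construct losses for which the next $N$ samples all happen to amplify one of these differences. The scheduler selects that model in advance. Amplification happens at rate $\Theta(\kappa)$, while the objective contracts at rate $\Theta(1)$.

Work since [1] has broadened the system model [18] and removed the dependence on the maximum delay in several settings [4, 11, 17, 25]. Delays are often assumed to be independent of the samples; Dahan et al. [6] study data-dependent delays. To our knowledge, these works do not consider schedules that depend on future samples. The lower bounds of [1] and [18] rely on stale or perturbed views, while ours uses exact views. Clairvoyant scheduling of random processes goes back to Coppersmith, Tetali and Winkler [5].

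Adversarial data orders can harm training [23], and data order has been studied empirically as an information channel [13]. The closest lower bound we know is due to Kim, Cha and Yun [10]. They show that, with non-convex components, a few passes in a worst-case order can produce an error exponential in $\kappa$. Their order is entirely adversarial, and their noise may grow with the gradient. Our order is i.i.d. up to adjacent swaps, and our noise is bounded.

Two ingredients come from lower bounds on overfitting. We use Feldman's idea of attaching independent randomness to exponentially many directions [8]. We also record past samples in the iterate, following the work on overfitting of gradient methods [2, 22, 14, 24]. Those constructions fit samples already seen, whereas ours uses the schedule to fit samples not yet seen.

## 2 Model

**Asynchronous Shared Memory.** As in [1], $n\ge2$ threads share a $d$-dimensional model, which they access entrywise through atomic read and fetch&add operations. Up to $n-1$ threads may crash.

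**The Adversarial Scheduler.** Each thread has a stream of samples, which it consumes in order. All samples are i.i.d. A *clairvoyant* scheduler knows the problem instance and all the streams, and may be randomized.

**Contention Bound.** We write $\tau_{\max}$ for the largest number of other iterations that overlap any one iteration. A schedule is *serial* if $\tau_{\max}=0$, as under a global lock.

A serial schedule is *lockstep* if only threads 1 and 2 run, and each performs one of the iterations $2k-1$ and $2k$, for every $k$. These two iterations form *round* $k$. A lockstep scheduler chooses only the order within each round.

## 3 Background on Stochastic Gradient Descent

An instance consists of a finitely supported distribution of $\xi$, differentiable losses $\ell(\cdot,\xi)$ on $\mathbb R^d$, and a starting point $x_0$. Write
$$f=\mathbb E\,\ell(\cdot,\xi),\qquad g=\nabla_x\ell,\qquad Z(x,\xi)=g(x,\xi)-\nabla f(x).$$
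For $\kappa\ge1$, the class $\mathcal F(\kappa,d)$ is defined by three assumptions:

- $f$ is 1-strongly convex, and its minimizer $x^*$ satisfies $\|x_0-x^*\|\le1$.
- $g(\cdot,\xi)$ is $\kappa$-Lipschitz for every $\xi$.
- $\|Z(x,\xi)\|\le1$ for all $x$ and $\xi$.

On the unit ball around $x^*$, these imply the assumptions of [1]. (The second-moment bound $M^2$ of [1] must be read locally, since no strongly convex function has globally bounded gradients.) As in [1], individual losses need not be convex.

The success region is $S=\{x:\|x-x^*\|^2\le\epsilon\}$, where $0<\epsilon<1$. We write $\tilde O(A)$ for $O(A\ln^{O(1)}(2+A))$. In this notation, [1, Section 6.2] bounds the number of iterations needed to hit $S$ with constant probability by
$$\tilde O\Big(M^2/\epsilon+\kappa M\sqrt{\tau_{\max}nd/\epsilon}\Big).\tag{1}$$

We use the standard contraction inequality
$$\|x-\alpha\nabla f(x)-x^*\|\le(1-\alpha)\|x-x^*\|\qquad(0\le\alpha\le1/\kappa).\tag{2}$$

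## 4 SGD in Shared Memory

In each iteration, a thread reads the model entry by entry, evaluates the gradient of its next sample at this view, and applies the update entry by entry. Following [12], we number iterations in the order in which they finish reading. Iteration $t$ has view $v_t$, sample $\xi_t$ and learning rate $\alpha_t\le1/\kappa$. The *accumulator* is
$$x_t=x_{t-1}-\alpha_tg(v_t,\xi_t).$$
We use varying rates only in serial executions, where a shared counter supplies $t$.

In a serial execution $v_t=x_{t-1}$, so (2) keeps all iterates in the unit ball around $x^*$. Moreover, $R_t=\|x_t-x^*\|^2$ satisfies
$$R_t\le(1-\alpha_t)^2R_{t-1}+\alpha_t^2+m_t,\qquad|m_t|\le2\alpha_t,\tag{3}$$
where $m_t=-2\alpha_t\langle Z(x_{t-1},\xi_t),\,x_{t-1}-\alpha_t\nabla f(x_{t-1})-x^*\rangle$.

If each sample is independent of the past, the $m_t$ are martingale differences. A constant rate then gives $\mathbb ER_T\le e^{-2\alpha T}+\alpha$, so $\tilde O(\kappa+1/\epsilon)$ iterations suffice.

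## 5 A Slowdown Lower Bound via Adversarial Ordering

**Setup.** Let $C$ be a sufficiently large absolute constant. Fix $T\ge3$ and rates $\alpha_1,\dots,\alpha_T\in[T^{-10},1/\kappa]$. Put
$$J=2+\lfloor\log_2(\alpha_{\max}/\alpha_{\min})\rfloor,$$
and assume $\kappa\ge CJ$.

The model is $x=(z,y,p,q)\in\mathbb R\times\mathbb R^D\times\mathbb R^D\times\mathbb R^D$, with $D=O(T\ln T)$ chosen below. The objective and starting point are
$$f(x)=\tfrac12\big(z^2+\|y\|^2+\|p\|^2\big)+\|q\|^2,\qquad x_0=(1,0,0,0).$$
The pair $(p,q)$ will record the sample order. This record will select a direction for $y$. Once $y$ has grown in that direction, the samples will push $z$ away from zero.

The *mass* of a set of iterations is the sum of their learning rates. If the total mass is at most 1, the noiseless instance $\ell=f$ keeps $z\ge e^{-2}$, which is all we need. We may therefore assume $T>\kappa\ge C$. Set
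$$\gamma=10^{-3},\qquad\delta=T^{-100},\qquad\Delta=\frac{10^7\ln T}{\kappa},\qquad\Gamma=84J\Delta.$$
By the choice of $C$, we have $\kappa\gamma\ge4$ and $e^{4\Gamma}\le T$. We will use $1-a\ge e^{-2a}$ for $0\le a\le1/2$.

Cut the rounds into consecutive *slots*, closing each slot as soon as its mass reaches $\Delta$. A slot has mass in $[\Delta,2\Delta]$, and it has $N\ge10^7\ln T$ iterations. Its *type* is $\lfloor\log_2(N\alpha_{\max}/\Delta)\rfloor$. There are at most $J$ types.

Cut the slots into *stages* of $42J$ consecutive slots. Each stage has mass at most $\Gamma$, as does the remainder after the last stage. Within a stage, divide the slots of each type into *groups* of 21, leaving out at most 20 per type. Every stage then has at least $J$ groups.

The latest slot of a group is its *control slot*. The first and last iterations of the control slot are *trigger times*. The iterations of the other 20 slots form the group's *window*. Slots of the same type differ in length by a factor less than two. Hence, if the control slot has $N$ iterations, the window has at least $5N$ rounds.

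**The Planned Trajectory.** We first define a deterministic sequence $(r_t,z_t)$, starting from $(0,1)$. The scheduler will force $\kappa\|y\|=r_t$ and $z=z_t$.

Outside control slots, let $r_t=0$ and $z_t=(1-\alpha_t)z_{t-1}$. In a control slot $\{t_0,\dots,t_1\}$, call step $t$ *rising* if $r_{t-1}\le3/4$ and $\alpha_{t_0}+\dots+\alpha_t\le\Delta/2$. Call it *falling* otherwise.

Choose $\theta_t\in\{0,\pi/6,\dots,11\pi/6\}$ so that, modulo $2\pi$, the angle $\varphi_t=\kappa z_{t-1}+\theta_t$ lies in $[\pi/6,\pi/3]$ on rising steps and in $[-\pi/3,-\pi/6]$ on falling steps. Define
$$\begin{aligned}
r_t&=(1-\alpha_t+\alpha_t\kappa\gamma\sin\varphi_t)\,r_{t-1}+\alpha_t\kappa b_t\cos(r_{t-1}/\kappa),\\
z_t&=(1-\alpha_t)z_{t-1}+\tfrac12\alpha_t\gamma r_{t-1}^2\cos\varphi_t.
\end{aligned}\tag{4}$$
Here $b_t=0$ for $t_0<t<t_1$. The numbers $b_{t_0}$ and $b_{t_1}$ are chosen to make $r_{t_0}=\delta$ and $r_{t_1}=0$.

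**Lemma 5.1.** *Throughout the plan, $0\le r_t\le1$, $|b_t|\le T^{-90}$ and $z_t\ge10^{-8}e^{-4\Gamma}$.*

*Proof.* On a rising step, the multiplier of $r_{t-1}$ in (4) lies in $[e^{\alpha_t\kappa\gamma/8},1+\gamma]$. On a falling step, it lies in $[1-2\gamma,e^{-\alpha_t\kappa\gamma/2}]$. Thus $0\le r_t\le1$.

Since $e^{\kappa\gamma\Delta/64}>1/\delta$, the value of $r$ exceeds $3/4$ by the time the control slot has accumulated mass $\Delta/8+2/\kappa$. It then stays above $\frac34(1-2\gamma)>\frac12$ while the accumulated mass is at most $\Delta/2$. So the steps with $r_{t-1}\ge1/2$ have mass at least $\Delta/4$.

The final run of falling steps before $t_1$ has mass at least $\Delta/4$. Hence $r_{t_1-1}\le e^{-\kappa\gamma\Delta/8}\le\delta$. At both trigger times, the term of (4) containing $b_t$ therefore has magnitude at most $\delta$. This gives $|b_t|\le\delta/\alpha_t\le T^{-90}$.

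Since $\cos\varphi_t\ge1/2$, the terms added to $z$ in (4) are nonnegative. Over a stage they total at least $J\gamma\Delta/64\ge2\nu\Gamma$, where $\nu=10^{-8}$. Put $\underline z=\nu e^{-2\Gamma}$. A stage entered with $z\ge\underline z$ ends with
$$z\ge e^{-2\Gamma}(\underline z+2\nu\Gamma)=\underline z\,(e^{-2\Gamma}+2\Gamma)\ge\underline z.$$
Thus $z\ge\underline z$ at every stage boundary, and $z\ge e^{-2\Gamma}\underline z$ at all times. ∎

**Recording the Order.** The restricted isometry theorem [3, Theorem 5.2] provides vectors $a_1,\dots,a_{T^3}\in\mathbb R^D$, with $D=O(T\ln T)$, such that
$$\tfrac12\|c\|\le\Big\|\sum_jc_ja_j\Big\|\le\tfrac32\|c\|\quad\text{whenever $c$ has at most $2T$ nonzero entries.}\tag{5}$$
Put $a_{-j}=-a_j$. A *label* is an element of $\{\pm1,\dots,\pm T^3\}$, and a *word* is a sequence of at most $T$ labels. A word is *proper* if its labels have distinct absolute values.

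For a word $\mathbf j=(j_1,\dots,j_k)$, define $\mu(\mathbf j)=(p_k,q_k)$ by $p_0=q_0=0$ and
$$p_i=(1-\alpha_i)p_{i-1}+\alpha_i\gamma a_{j_i},\qquad q_i=(1-2\alpha_i)q_{i-1}+\alpha_i\gamma a_{j_i}.\tag{6}$$

**Lemma 5.2.** *Let $t$ be a trigger time of a group with window $W$. If proper words $\mathbf j,\mathbf j'$ of length $t-1$ differ at a position in $W$, then $\|\mu(\mathbf j)-\mu(\mathbf j')\|\ge\eta:=T^{-23}$.*

*Proof.* We have $\mu(\mathbf j)=\gamma\sum_{i<t}w_i\,(a_{j_i},\sigma_ia_{j_i})$, where
$$w_i=\alpha_i\prod_{i<k<t}(1-\alpha_k),\qquad\sigma_i=\prod_{i<k<t}\frac{1-2\alpha_k}{1-\alpha_k}.$$
Suppose $j_i\ne j'_i$ with $i\in W$. Since $i$ and $t$ lie in one stage, $w_i\ge T^{-11}$ and $\sigma_i\ge e^{-4\Gamma}\ge1/T$. Also $\sigma_k-\sigma_{k-1}\ge\alpha_k\sigma_k$, so $|\sigma_i-\sigma_k|\ge T^{-11}$ for all $k\ne i$.

The pair of coefficients of $a_{j_i}$ in $\mu(\mathbf j)$ is $\gamma w_i(1,\sigma_i)$. The corresponding pair in $\mu(\mathbf j')$ is zero, or $-\gamma w_i(1,\sigma_i)$, or a multiple of $(1,\sigma_k)$ for some $k\ne i$. In the first two cases the pairs are at distance at least $\gamma w_i$. In the third, they are at distance at least $\gamma w_i|\sigma_i-\sigma_k|/\sqrt2$. Applying (5) to both components gives $\|\mu(\mathbf j)-\mu(\mathbf j')\|\ge\gamma T^{-22}/4\ge\eta$. ∎

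For such $t$ and $W$, and a word $\omega$ of length $|W|$, let
$$P_{t,\omega}=\{\mu(\mathbf j):\mathbf j\text{ is proper, has length }t-1,\text{ and }\mathbf j|_W=\omega\}.$$
Define $\chi_{t,\omega}$ by convolving the indicator of the $\eta/4$-neighborhood of $P_{t,\omega}$ with a product of $2D$ copies of a fixed smooth density, each rescaled to $[-\eta',\eta']$, where $\eta'=\eta/(8\sqrt{2D})$.

The function $\chi_{t,\omega}$ takes values in $[0,1]$. It equals 1 on a neighborhood of $P_{t,\omega}$ and vanishes beyond distance $3\eta/8$. For fixed $t$, Lemma 5.2 shows that the supports are disjoint. The first and second partial derivatives are $O(1/\eta')$ and $O(1/\eta'^2)$. So the gradient and Hessian have norm $O(D^2/\eta^2)$, which is at most $T^{50}$.

**The Instance.** Assign to every word $\omega$ a unit vector $u_\omega\in\mathbb R^D$, with $\langle u_\omega,u_{\omega'}\rangle\le1/2$ for $\omega\ne\omega'$. Normalized random sign vectors violate one such condition with probability at most $e^{-D/8}$, and there are $e^{O(T\ln T)}$ words. So $D=O(T\ln T)$ suffices. Define
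$$h(a)=\int_0^a\max\{0,\min\{s,2-s\}\}\,ds,\qquad c_\omega(y)=10\langle u_\omega,y\rangle-9\|y\|,\qquad H_\omega(y)=h(\kappa c_\omega(y)).$$

A sample $\xi$ consists of the following independent parts:

- a uniform label $j$;
- for every word $\omega$, a uniform *phase* $\vartheta_\omega\in\{0,\pi/6,\dots,11\pi/6\}$;
- for every function $\chi_{t,\omega}$, a *switch* $s_{t,\omega}$, equal to each of $\pm1$ with probability $T^{-3}$ and to 0 otherwise.

Its loss is
$$\begin{aligned}
\ell(x,\xi)=f(x)&-\gamma\langle a_j,p+q\rangle-\frac\gamma\kappa\sum_\omega H_\omega(y)\sin(\kappa z+\vartheta_\omega)\\
&-\sum_{t,\omega}s_{t,\omega}\,b_t\,\chi_{t,\omega}(p,q)\sin\langle u_\omega,y\rangle.
\end{aligned}\tag{7}$$

**Lemma 5.3.** *This instance has objective $f$ and belongs to $\mathcal F(\kappa,3D+1)$.*

*Proof.* Each random term in (7) has mean zero. The linear term has gradient norm at most $3\gamma$.

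For $y\ne0$ we have $c_\omega\le\|y\|$, $\|\nabla c_\omega\|\le19$ and $\|\nabla^2c_\omega\|\le9/\|y\|$. Also $0\le h\le1$, the derivative $h'$ is 1-Lipschitz, and $0\le h'(\kappa c_\omega)\le\min\{1,\kappa\|y\|\}$. It follows that $\nabla H_\omega$ is continuous, vanishes at 0, has norm at most $19\kappa$, and is $370\kappa^2$-Lipschitz.

Including the prefactor $\gamma/\kappa$, each term of the first sum therefore has a gradient of norm at most $20\gamma$, with Lipschitz constant at most $(370+38+1)\gamma\kappa=0.409\kappa$. The cones $\{c_\omega\ge0\}$ meet only at 0, because $\|u_\omega+u_{\omega'}\|\le\sqrt3<1.8$. So the whole sum obeys the same bounds locally on $\{y\ne0\}$, and by continuity it obeys them globally.

In the second sum, at most one term per trigger time is active near any point. By Lemma 5.1, the gradient and Hessian of this sum have norm at most $4T^{-39}$.

In total, $\|Z\|\le23\gamma+4T^{-39}\le1$, and $g(\cdot,\xi)$ has Lipschitz constant at most $2+0.409\kappa+4T^{-39}\le\kappa$. ∎

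**Adversarial Strategy.** Outside the windows, thread 1 goes first in every round. The samples used in control slots thus occupy fixed positions in the streams.

Consider a group with window $W$ and control slot $\{t_0,\dots,t_1\}$. Call a word $\omega$ of length $|W|$ *winning* if
$$\vartheta_\omega(\xi_t)=\theta_t\ \text{ for all }t_0\le t\le t_1,\qquad s_{t_0,\omega}(\xi_{t_0})=s_{t_1,\omega}(\xi_{t_1})=1.$$
The scheduler orders each round of $W$ so that the labels used in $W$ spell a winning word. If several such words can be spelled, it takes the lexicographically first. If none can, it lets thread 1 go first. Windows are disjoint, so these choices do not conflict.

**Analysis.** We exclude three events.

1. *Two of the $T$ samples have labels of equal absolute value.* This has probability at most $1/(2T)$.

2. *The first event does not occur, but some group cannot spell a winning word.* Condition on the labels. If the control slot has $N$ iterations, the scheduler can spell at least $32^N$ distinct words. Each wins independently with probability $12^{-N}T^{-6}$. Since $(8/3)^NT^{-6}\ge T$, a union bound over groups gives probability at most $Te^{-T}$.

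3. *For some iteration $t$, trigger time $t'\ne t$ and word $\omega$, the point $\mu(j_1,\dots,j_{t-1})$ lies in the support of $\chi_{t',\omega}$ and $s_{t',\omega}(\xi_t)\ne0$.* Here $j_i$ is the label of $\xi_i$. Condition on all labels, all phases, and the switches $s_{t',\cdot}(\xi_{t'})$ for every trigger time $t'$. These determine the schedule, and the remaining switches keep their original distribution. For each pair $(t,t')$, at most one $\omega$ is relevant. The probability is therefore at most $T^2\cdot2T^{-3}$.

With probability at least $1-3/T$, none of these events occurs. In that case we claim that
$$x_t=\big(z_t,\ r_tu_\omega/\kappa,\ \mu(j_1,\dots,j_t)\big)\qquad(0\le t\le T),\tag{8}$$
where $\omega$ is the word chosen for the current control slot. Outside control slots $r_t=0$, so $\omega$ is immaterial.

Assume (8) at time $t-1$. The first two terms of (7) produce the update (6) and multiply $z$ and $y$ by $1-\alpha_t$.

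The first sum has zero gradient if $r_{t-1}=0$. Otherwise only the chosen word contributes. At $y=r_{t-1}u_\omega/\kappa$ we have $H_\omega=r_{t-1}^2/2$ and $\nabla H_\omega=\kappa r_{t-1}u_\omega$. Since $\vartheta_\omega(\xi_t)=\theta_t$, this produces the two terms of (4) that contain $\varphi_t$.

In the second sum, terms indexed by $t'\ne t$ have zero gradient, because the third event does not occur. If $t$ is a trigger time, then $(p,q)\in P_{t,\omega}$. So $\chi_{t,\omega}$ is identically 1 nearby, and its switch equals 1. This term leaves $(p,q)$ unchanged and adds $\alpha_tb_t\cos(r_{t-1}/\kappa)u_\omega$ to $y$, which is the remaining term of (4).

This proves (8). Lemma 5.1 now bounds the first coordinate of every iterate from below. Padding with noiseless coordinates, we obtain our main result.

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $T\ge3$, let $\alpha_1,\dots,\alpha_T\in[T^{-10},1/\kappa]$, and put $J=2+\lfloor\log_2(\alpha_{\max}/\alpha_{\min})\rfloor$. Suppose $\kappa\ge CJ$ and $d\ge CT\ln T$. Then there are an instance in $\mathcal F(\kappa,d)$ and a clairvoyant lockstep scheduler such that, with probability at least $0.99$,*
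$$\min_{0\le t\le T}\|x_t-x^*\|^2\ge C^{-1}\,T^{-CJ/\kappa}.$$
*The same bound holds for every convex combination of the iterates. The objective is a quadratic whose Hessian has eigenvalues 1 and 2.*

**Corollary 5.5.** *Let $\kappa\ge2C$ and $T\ge3$. Suppose that a fixed sequence of $T$ learning rates hits $S$ with probability at least $1/2$, for every instance in $\mathcal F(\kappa,d)$ and every clairvoyant lockstep scheduler. Then either $CT\ln T>d$, or both of the following hold.*

*(a) If the rate is constant and at most $1/\kappa$, then $T\ge(C\epsilon)^{-\kappa/(2C)}$.*

*(b) If the rates lie in $[T^{-10},1/\kappa]$ and $\epsilon\le1/(3C)$, then $T\ge\exp\sqrt{\kappa/(20C)}$.*

*Proof.* For (a), apply the theorem with $J=2$. A constant rate below $T^{-10}$ has total mass less than 1, so the noiseless instance covers it.

For (b), note that $J\le20\ln T$. If $20C\ln^2T\le\kappa$, the theorem applies and keeps the squared distance at least $1/(eC)>\epsilon$. ∎

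**Many Threads.** A separate obstacle applies even to least squares. Its proof adapts the indistinguishability argument for untrusted batches [21].

**Proposition 5.6.** *Let $\epsilon\le1/3200$ and $T\le n/(12800\epsilon)$. Fix any rule that computes an output from the first $T$ iterations. There are a one-dimensional least-squares instance in $\mathcal F(1,1)$ and a clairvoyant serial scheduler for which the output misses $S$ with probability at least $0.4$.*

*Proof.* Take $x_0=0$ and $\ell(x,\xi)=\frac12(x-\xi)^2$, where $\xi\in\{\pm\frac12\}$ has mean $\pm2\sqrt\epsilon$. Let $P_\pm$ be the laws of the first $b=\lfloor1/(3200\epsilon)\rfloor$ samples of a stream. Their KL divergence is at most $64\epsilon b$. By Pinsker's inequality, their total variation distance is at most $0.1$.

On instance $\pm$, the scheduler independently keeps a thread with prefix $w$ with probability $\min\{P_+(w),P_-(w)\}/P_\pm(w)$. The kept threads and their prefixes have the same joint law on both instances. By Markov's inequality, at least $n/2$ threads are kept with probability at least $0.8$.

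In that case, the scheduler runs the kept threads in turn for $b$ iterations each, which supplies at least $T$ iterations. The output then has the same law on both instances, whose success regions are disjoint. ∎

## 6 Convergence Upper Bounds Against a Clairvoyant Scheduler

### 6.1 Preliminaries

Our upper bounds hold simultaneously for all schedules of the stated kind, outside a small set of bad streams.

A *batch* consists of one interval, possibly empty, from the first $T$ positions of each stream. Under any schedule, consecutive iterations consume a batch. Put $\lambda(m)=\ln(40m)+2n\ln(T+1)$.

**Lemma 6.1.** *Fix $m$ mean-zero vector-valued functions $Y$ of a sample. With probability at least $0.95$, every such $Y$ and every batch $I$ satisfy*
$$\Big\|\sum_{\xi\in I}Y(\xi)\Big\|\le\sqrt{2|I|\lambda(m)}\ \max_\xi\|Y(\xi)\|.$$

*Proof.* A sum of $k$ independent centered vectors of norm at most $a$ has norm exceeding $a\sqrt{2k\lambda}$ with probability at most $2e^{-\lambda}$ [20, Theorem 3.5]. Take a union bound over the $m$ functions and the at most $(T+1)^{2n}$ batches. ∎

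### 6.2 Convergence Analysis

The proofs of the next two theorems are deferred to the Appendix. The first bound does not depend on the dimension.

**Theorem 6.2.** *Consider instances in $\mathcal F(\kappa,d)$ for which every $\ell(\cdot,\xi)+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le\kappa$. There are a constant learning rate and*
$$T=\tilde O\big(\kappa^6n\,(4/\epsilon)^{1+\rho}\big)$$
*such that, on each such instance, with probability at least $0.9$, every serial schedule has $x_T\in S$.*

The hypothesis always holds with $\rho=\kappa$. For convex losses, $\rho=0$ and the bound is polynomial.

The second bound covers lock-free executions. It follows the approach of Lu, Meng and De Sa [15], which controls the average gradient error over consecutive samples. Inconsistent views are treated as perturbations, as in [16].

**Theorem 6.3.** *There are a constant learning rate and*
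$$T=\tilde O\Big(\kappa^2\Big(\frac n\epsilon+\frac{\tau_{\max}}{\sqrt\epsilon}\Big)+\kappa^4(n+d)\Big)$$
*such that, on each instance in $\mathcal F(\kappa,d)$, with probability at least $0.9$, every schedule with contention at most $\tau_{\max}$ has $x_T\in S$.*

Combining these theorems with Corollary 5.5(a) and Proposition 5.6 gives the following.

**Corollary 6.4.** *Let $\kappa\ge2C$ and $\epsilon\le C^{-2}$. Consider the least $T$ for which some constant rate at most $1/\kappa$ guarantees $x_T\in S$ with probability $0.9$, on every instance and against every clairvoyant serial scheduler.*

*(a) For two threads and unrestricted dimension, $T=\epsilon^{-\Theta(\kappa)}$.*

*(b) For fixed $\kappa$, $n\ge2$ threads and $d\le\epsilon^{-\kappa/(4C)}$, $T=\tilde\Theta(n/\epsilon+d)$.*

## 7 An Iterated Algorithm with Growing Epochs

The iterated algorithm of [1] reduces the learning rate between epochs of equal length. We also make the epochs grow. The scheduler's past choices are then too few to fit the samples of the current epoch.

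Put $\beta=\kappa^{-1/2}$ and $K=\lceil1+512\epsilon^{-2}\ln n\rceil$. Let $B$ be the least positive integer with $n\ln(B+1)/B\le\epsilon^2/512$. The algorithm runs $m=\lceil\sqrt\kappa\ln(2/\epsilon)\rceil$ epochs. Epoch $k$ has
$$T_k=K^{k-1}B\,\big\lceil64\kappa e^{\sqrt\kappa}/\epsilon\big\rceil$$
iterations and learning rate $\beta/T_k$. With $T=\sum_kT_k$, all these rates lie in $[T^{-10},1/\kappa]$.

**Theorem 7.1.** *On every instance in $\mathcal F(\kappa,d)$, with probability at least $0.9$, every serial schedule of this algorithm has $x_T\in S$. For fixed $n$ and $\epsilon$, we have $T=e^{O(\sqrt\kappa)}$, independently of $d$.*

The proof is in the Appendix. The bound matches Corollary 5.5(b) up to the constant in the exponent.

## 8 Discussion

**Strong versus Clairvoyant Schedulers.** Our instance has $M\le3$ on the unit ball. Fix $\kappa\ge12C$, take $d\approx\epsilon^{-3}$, and let $\epsilon\to0$. With two threads and $\tau_{\max}\le1$, the bound (1) is $\tilde O(\epsilon^{-2})$, while a clairvoyant scheduler forces $\tilde\Omega(\epsilon^{-3})$ iterations. This does not contradict [1], where samples are drawn after the read. It shows that the timing of the coin flips is essential there.

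**What the Adversary Needs.** The scheduler looks ahead only to the end of the current stage. At a constant rate $\alpha$, this is $O(\ln T/(\alpha\kappa))$ iterations.

A dataset of polynomial size also suffices. In (7), negating the label and switches and adding $\pi$ to every phase negates $\ell-f$ and preserves the distribution. Draw $T^3$ samples and add their mirror images, so that the average loss is exactly $f$. Averaged over this choice, $T$ uniform draws from the dataset are within total variation distance $1/T$ of the original law. Hence some fixed dataset of $2T^3$ points admits the attack with probability at least $1-4/T$.

**Lower Bounds versus Upper Bounds.** Theorem 5.4 concerns SGD with predetermined rates at most $1/\kappa$. The instance depends on those rates, and the constants are large. We make no claim about larger steps, data-dependent rates, or typical training problems. Theorems 6.2 and 6.3 show that non-convex losses and high dimension are both necessary for the superpolynomial slowdown. The constants in the exponents of $\epsilon^{-\Theta(\kappa)}$ and $e^{\Theta(\sqrt\kappa)}$ remain open.

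## A Deferred Proofs

### A.1 Proof of Theorem 6.2

Put $s=\frac12\ln(4/\epsilon)$ and $\alpha=s/T$, with $T\ge\kappa s$. Let $\bar x_t$ be exact gradient descent on $f$ from $x_0$ at rate $\alpha$. By (2),
$$\|\bar x_T-x^*\|\le e^{-s}=\sqrt\epsilon/2,\qquad\sum_k\|\bar x_k-\bar x_{k-1}\|\le\kappa.$$
Apply Lemma 6.1 to $Y_0=Z(\bar x_0,\cdot)$ and $Y_k=Z(\bar x_k,\cdot)-Z(\bar x_{k-1},\cdot)$ for $1\le k<T$. Since $Z$ is $2\kappa$-Lipschitz in $x$, the maximum norms of these functions sum to at most $3\kappa^2$. On the event of the lemma, every schedule satisfies
$$U_t:=\sum_{i\le t}Z(\bar x_{i-1},\xi_i)=\sum_{k=0}^{t-1}\sum_{i=k+1}^tY_k(\xi_i),\qquad\|U_t\|\le U:=3\kappa^2\sqrt{2T\lambda(T)}.$$

Let $\hat x_t=\bar x_t-\alpha U_t$, so that $\hat x_t=\hat x_{t-1}-\alpha g(\bar x_{t-1},\xi_t)$. The map $G_t(x)=x-\alpha g(x,\xi_t)$ is the gradient of a function with curvature between $1-\alpha\kappa\ge0$ and $1+\alpha\rho$. It is therefore $(1+\alpha\rho)$-Lipschitz.

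We have $x_t=G_t(x_{t-1})$ and $\|G_t(\hat x_{t-1})-\hat x_t\|\le\alpha^2\kappa U$. Hence $\|x_T-\hat x_T\|\le T\alpha^2\kappa Ue^{\rho s}$, and
$$\|x_T-\bar x_T\|\le\alpha U(1+\kappa se^{\rho s})=O\Big(\kappa^3s^2e^{\rho s}\sqrt{\lambda(T)/T}\Big).$$
This is at most $\sqrt\epsilon/2$ once $T/\lambda(T)$ exceeds a sufficiently large constant times $\kappa^6s^4(4/\epsilon)^{1+\rho}$. ∎

### A.2 Proof of Theorem 6.3

Put $\beta=1/(32\kappa^2)$ and $\alpha=\beta/B$. Run $\lceil\ln(1/\epsilon)/\beta\rceil$ blocks of $B$ iterations, with $B$ chosen below. Write $r(x)=\max\{\sqrt\epsilon,\|x-x^*\|\}$.

**Noise.** Let $\mathcal N$ be a $\zeta$-net of the unit ball around $x^*$, where $\zeta=\sqrt\epsilon/(64\kappa)$ and $|\mathcal N|\le(3/\zeta)^d$. Apply Lemma 6.1 once to $Z(x^*,\cdot)$, and once to the functions $Z(x',\cdot)-Z(x^*,\cdot)$ for $x'\in\mathcal N$. With probability at least $0.9$, every $x$ in the ball and every batch $I$ of size at most $B$ satisfy
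$$\Big\|\sum_{\xi\in I}Z(x,\xi)\Big\|\le\sqrt{2B\lambda(1)}+4\kappa r(x)\sqrt{2B\lambda(|\mathcal N|)}+2\kappa\zeta B\le\frac{B\,r(x)}8.\tag{9}$$
The last inequality holds if $B$ exceeds a large constant times $\lambda(1)/\epsilon+\kappa^2\lambda(|\mathcal N|)$. We also require $B\ge\tau_{\max}/\sqrt\epsilon$. Both conditions can be met with
$$B=\tilde O\big(n/\epsilon+\tau_{\max}/\sqrt\epsilon+\kappa^2(n+d)\big).$$

**Views.** The view $v_t$ contains only updates numbered below $t$. It contains each of them in full, except possibly those of the at most $\tau_{\max}$ overlapping iterations. Restricting an update to some of its coordinates does not increase its norm.

Suppose inductively that $\|x_{t-1}-x^*\|\le2$ and that all earlier gradients have norm at most $4\kappa$. Then
$$\|g(v_t,\xi_t)-g(x_{t-1},\xi_t)\|\le4\kappa^2\alpha\tau_{\max}\le\sqrt\epsilon/8.\tag{10}$$
It follows that $\|g(v_t,\xi_t)\|\le2\kappa+2\le4\kappa$ and $\|x_t-x^*\|\le2(1-\alpha)+2\alpha=2$. So (10) holds for all $t$.

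**Progress.** Consider a block that starts at a point $x$ of the unit ball. Put $r=r(x)$, and let $E$ be the largest distance of the accumulator from $x$ during the block. By (9) and (10), after $k\le B$ steps the accumulator is within $\beta r/4+\beta\kappa E$ of $x-k\alpha\nabla f(x)$.

Hence $E\le\beta\kappa r+\beta r/4+E/32$, which gives $E\le2\beta\kappa r$. By (2), the block ends within distance
$$(1-\beta)r+\beta r/4+\beta r/16\le(1-\beta/2)r$$
of $x^*$. Every block therefore starts in the unit ball, and the last block ends within distance $\sqrt\epsilon$. ∎

### A.3 Proof of Theorem 7.1

Fix an epoch $k$, with rate $\alpha=\beta/T_k$, and divide it into blocks of $B$ iterations. A serial schedule up to the end of this epoch is a sequence of thread indices. Call it *sorted* if the indices are nondecreasing within each block of epoch $k$.

**Sorted Schedules.** Earlier epochs contain at most $T_k/(K-1)$ iterations. So the number of sorted schedules is at most
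$$n^{T_k/(K-1)}(B+1)^{nT_k/B}\le e^{\epsilon^2T_k/256}.$$
Under any one fixed schedule, the samples are i.i.d. Unrolling (3) over the epoch gives a martingale with $T_k$ increments, each bounded by $2\alpha$. By the Azuma–Hoeffding inequality [9], this martingale exceeds $\epsilon\beta/4$ with probability at most $e^{-\epsilon^2T_k/128}$.

Thus, except with probability $\sum_ke^{-\epsilon^2T_k/256}<0.1$, all sorted schedules of all epochs satisfy
$$R_{\rm end}\le e^{-2\beta}R_{\rm start}+\beta^2/T_k+\epsilon\beta/4,\tag{11}$$
where $R_{\rm start}$ and $R_{\rm end}$ are the squared distances to $x^*$ at the two ends of the epoch.

**Arbitrary Schedules.** Compare any serial schedule with the one obtained by sorting each block of epoch $k$. The two runs enter the epoch at the same point, and they use the same batch $I$ in each block. Both stay in the unit ball, where gradients have norm at most $2\kappa$.

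Put $a=\alpha B$. Whatever its order, a block entered at $x$ ends within $2\kappa^2a^2$ of $x-\alpha\sum_{\xi\in I}g(x,\xi)$. This map of $x$ is $(1+\kappa a)$-Lipschitz. So a gap $E$ between the two runs grows to at most $(1+\kappa a)E+4\kappa^2a^2$ over one block. After all $\beta/a$ blocks, the gap is at most
$$4\kappa ae^{\kappa\beta}=4\kappa\beta Be^{\sqrt\kappa}/T_k\le\epsilon\beta/16.$$
The two squared distances to $x^*$ therefore differ by at most $\epsilon\beta/8$. Since $\beta^2/T_k\le\epsilon\beta/8$, inequality (11) shows that every serial schedule satisfies
$$R_{\rm end}\le e^{-2\beta}R_{\rm start}+\epsilon\beta/2.$$
Finally, $1-e^{-2\beta}\ge0.8\beta$ for $0<\beta\le1$. After $m$ epochs,
$$R_T\le e^{-2\beta m}+\tfrac58\epsilon\le\tfrac14\epsilon^2+\tfrac58\epsilon\le\epsilon.\qquad∎$$
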